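\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\dist}{dist}
\newcommand{\gfm}{\textsc{Generalized Fair Matching}}
\newcommand{\fm}{\textsc{Fair Matching}}
\newcommand{\lcm}{\textsc{Linearly Constrained Matching}}
\newcommand{\mss}{\textsc{Multidimensional Subset Sum}}
\newcommand{\prob}[3]{\begin{center}\fbox{\begin{minipage}{.95\textwidth}#1\\[3pt]
\textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}}\end{center}}

\title{Fair Many-to-One Matchings Parameterized by the Number of Colors:\\ A Trichotomy for Minor-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
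In the fair many-to-one matching problem, each vertex on the colored side of a bipartite graph must be assigned to a neighbor. At every receiving vertex, the numbers of assigned vertices of any two colors may differ by at most a given threshold. We determine the parameterized complexity of this problem with respect to the number $q$ of colors on every minor-closed graph class. If the class excludes a subdivided fan and a necklace, two explicit graphs of treewidth two, then the problem is FPT, with an exponent that depends only on the class. On every other minor-closed class of bounded treewidth, it is solvable in time $n^{O(q)}$, is W[1]-hard, and has no $f(q)n^{o(q)}$ algorithm under ETH. On the remaining minor-closed classes, it is NP-hard for three colors. The lower bounds hold for every fixed common threshold $\ell\ge1$. They give W[1]-hardness at feedback vertex number one, which answers a question of Javadi and Shokouhi. We prove the same trichotomy for arbitrary linear constraints with bounded coefficients on the color counts at each vertex, with thick paths in place of necklaces. The FPT algorithms are local search. They rest on an exchange theorem: when the obstructions are excluded, an indecomposable exchange between two matchings moves only boundedly many vertices at each receiver.
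\end{abstract}

\section{Introduction}
Let $G=(U\cup V,E)$ be a bipartite graph in which $U$ is colored with $q$ colors. In \gfm, we have to assign every vertex of $U$ to one of its neighbors. For each $v\in V$, the numbers of vertices that $v$ receives in any two colors may differ by at most a threshold $L(v)$. For example, $U$ may be a set of students from $q$ groups and $V$ a set of schools. The case of a common threshold $\ell$ is called \fm. Boehmer and Koana~\cite{BK} proved that it is polynomial for two colors, NP-hard for three colors, and FPT with respect to $|V|$.

Javadi and Shokouhi~\cite{JS} asked which structure in $G$ makes the problem tractable. Among other results, they proved that it is FPT with respect to tree-depth and $q$, and W[1]-hard with respect to path-width and $q$. The combination of feedback vertex number and $q$ was the one case left open in their diagram of parameters. They also asked for hardness proofs in which all thresholds are equal. The number of groups is small in typical applications, so it is natural to ask for the exact boundary: on which graph classes is the problem FPT with respect to $q$?

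\paragraph*{Our Contributions}
We answer this question for all minor-closed classes, assuming FPT${}\ne{}$W[1] (Theorem~\ref{thm:main}). There are exactly two obstructions, the \emph{subdivided fans} $F_t$ and the \emph{necklaces} $N_{t,t}$ of Figure~\ref{fig:obs}. The classification is given in Table~\ref{tab:main}. It also holds for \fm\ with any fixed $\ell\ge1$. Minors of subdivided fans have feedback vertex number at most one and path-width at most two. Hence the open case of~\cite{JS} is W[1]-hard, even with equal thresholds and with the structural parameter fixed to one (Theorem~\ref{thm:hard}).

\begin{table}[ht]
\centering
\begin{tabular}{p{.43\textwidth}|p{.49\textwidth}}
The minor-closed class & Complexity with respect to $q$\\ \hline
excludes a subdivided fan and a necklace & FPT, with an exponent depending only on the class\\[2pt]
has bounded treewidth and contains all subdivided fans or all necklaces & W[1]-hard; solvable in time $n^{O(q)}$, but not in time $f(q)n^{o(q)}$ under ETH\\[2pt]
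has unbounded treewidth & NP-hard for $q=3$
\end{tabular}
\caption{The trichotomy for \gfm.}\label{tab:main}
\end{table}

We also classify the problem in which each $v\in V$ imposes arbitrary linear constraints with bounded coefficients on its color counts. This covers quotas, size bounds and proportions with bounded denominators. The table stays the same, except that \emph{thick paths} replace necklaces. All our algorithms can also minimize a cost function on the edges.

Corollary~\ref{cor:par} restates the results for graph parameters. It recovers the tractability for tree-depth and $q$ from~\cite{JS}. It also shows, for instance, that \gfm\ is FPT with respect to $(t,q)$ on $K_{2,t}$-minor-free graphs, which can have unbounded path-width.

The main step is an exchange theorem (Theorem~\ref{thm:exchange}). The difference between two matchings splits into minimal exchanges. These can involve arbitrarily many vertices, already on a path. We show that if the obstructions are excluded, then a minimal exchange has bounded size \emph{at each single vertex}. The best change of this kind can be found by dynamic programming, and repeating it solves the problem.

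\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.75,v/.style={circle,fill,inner sep=1.4pt}]
\node[v] (h) at (1.5,2){};
\foreach \i in {0,...,3}{\draw (h)--(\i,1) node[v]{}--(\i,0) node[v]{};}
\draw (0,0)--(3,0); \node at (1.5,-1){$F_4$};
\begin{scope}[xshift=4.7cm]
\foreach \i in {0,2}{\foreach \y in {-.4,0,.4}{\draw (\i,0) node[v]{}--(\i+1,\y) node[v]{}--(\i+2,0) node[v]{};}}
\node at (2,-1){$T_3$};
\end{scope}
\begin{scope}[xshift=10.6cm]
\foreach \i in {0,2}{\foreach \y in {-.4,0,.4}{\draw (\i,0) node[v]{}--(\i+1,\y) node[v]{}--(\i+2,0) node[v]{};}}
\foreach \i in {0,2,4}{
\foreach \x in {-.3,.3}{\draw (\i,0)--(\i+\x,.75) node[v]{}--(\i,1.4) node[v]{};}
\foreach \x in {-.4,0,.4}{\draw (\i,1.4)--(\i+\x,2) node[v]{};}}
\node at (2,-1){$N_{3,3}$};
\end{scope}
\end{tikzpicture}
\caption{A subdivided fan, a thick path and a necklace.}\label{fig:obs}
\end{figure}

\paragraph*{Related Work}
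Fair assignment problems of this kind were studied by Stoica et al.~\cite{Stoica} for the margin of victory. Kouteck\'y, Lassota and Ligthart~\cite{KLL} recently proved that \fm\ with size bounds is FPT with respect to $|V|$, as an application of their algorithm for 4-block integer programs. Complete classifications of minor-closed classes are known for other problems, such as counting perfect matchings~\cite{TW} and kernelizing \textsc{Vertex Cover}~\cite{BJS}.

The tree-depth algorithm of~\cite{JS} solves an integer program of bounded dual tree-depth. The Graver basis elements of such programs have bounded $\ell_1$-norm~\cite{KLO,KPW}, and Bria\'nski et al.~\cite{Bri} characterized the matrices with this property. Our local search is the known method of Graver augmentation~\cite{HOW}, combined with dynamic programming as in~\cite{KLO}. The new ingredient is the bound at each vertex, in a setting where the $\ell_1$-norm is unbounded.

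Graphs without a large fan minor were described by Chudnovsky, Seymour and Yepremyan~\cite{CSY}; see also the earlier work of Dittmann and Oporowski~\cite{DO}. Our Lemma~\ref{lem:ring} is a statement in the same spirit, and we prove it directly.

\section{Preliminaries}
We write $[i,j]$ for the set of integers from $i$ to $j$, and $[j]=[1,j]$. We refer to~\cite{Cygan} for parameterized complexity and the Exponential Time Hypothesis (ETH). Throughout, $G=(U\cup V,E)$ is bipartite, $\col:U\to C$ is a coloring, $q=|C|$, and $n$ is the length of the input. An \emph{assignment}, or left-perfect many-to-one matching, is a set $M\subseteq E$ with exactly one edge at each $u\in U$. If $uv\in M$, then $v$ \emph{takes} $u$. Let $\mu_c(v)$ be the number of vertices of color $c$ that $v$ takes, and let $\mu(v)=(\mu_c(v))_{c\in C}$. We assume that $U$ has no isolated vertex.

\prob{\gfm}{$G$, $C$, $\col$ and a function $L:V\to\mathbb Z_{\ge0}$.}{Is there an assignment with $\mu_c(v)-\mu_{c'}(v)\le L(v)$ for all $v\in V$ and $c,c'\in C$?}

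\prob{\lcm}{$G$, $C$, $\col$, an integer $\kappa\ge1$ and, for each $v\in V$, a list of inequalities $\mathbf a\cdot\mu(v)\le b$ with $\mathbf a\in[-\kappa,\kappa]^C$ and $b\in\mathbb Z$.}{Is there an assignment that satisfies all the inequalities?}

The first problem is a special case of the second with $\kappa=1$. A problem \emph{on a class} $\mathcal G$ is its restriction to inputs with $G\in\mathcal G$. The class itself may contain non-bipartite graphs.

The \emph{$t$-fan} consists of a path on $t$ vertices, called the rim, and a hub joined to each rim vertex by an edge, called a spoke. For $t\ge2$ and $s\ge0$ we define three graphs.
\begin{itemize}
\item The \emph{subdivided fan} $F_t$ is the $t$-fan with every spoke subdivided once.
\item The \emph{thick path} $T_t$ has vertices $z_1,\dots,z_t$ and, for each $i<t$, another $t$ vertices adjacent exactly to $z_i$ and $z_{i+1}$.
\item The \emph{necklace} $N_{t,s}$ is obtained from $T_t$ by adding, for each $i\in[t]$, a vertex $w_i$, two vertices adjacent exactly to $z_i$ and $w_i$, and $s$ leaves adjacent to $w_i$.
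\end{itemize}
These graphs are planar, and increasing $t$ or $s$ gives a supergraph. Graphs that exclude a planar graph $H$ as a minor have treewidth bounded by a computable function of $H$~\cite{RS5}. An optimal tree decomposition can be found in FPT time~\cite{Bod}.

An \emph{elimination forest} of a graph is a rooted forest on its vertices in which any two adjacent vertices are in ancestor--descendant relation. The tree-depth $\td$ is the least height of such a forest, counted in vertices. The \emph{dual tree-depth} $\td_D(A)$ of a matrix $A$ is the tree-depth of the graph on its rows in which two rows are adjacent if some column is nonzero in both. We write $\|A\|_\infty$ for the largest absolute value of an entry. We use the following case of the Graver basis bound of Knop, Pilipczuk and Wrochna.

\begin{theorem}[\cite{KPW}]\label{thm:kpw}
Suppose that the columns of an integer matrix $A$ sum to zero, and that no nonempty proper subfamily of them does. Then $A$ has at most $(2\|A\|_\infty+1)^{2^{\td_D(A)}-1}$ columns.
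\end{theorem}

\section{W[1]-hard and NP-hard Results}
In this section we prove hardness on the three families above and on planar graphs. The first three reductions start from the following problem.

\prob{\mss}{Vectors $\mathbf s_1,\dots,\mathbf s_m,\boldsymbol\tau\in\mathbb Z_{\ge0}^d$, in unary.}{Is there $I\subseteq[m]$ with $\sum_{i\in I}\mathbf s_i=\boldsymbol\tau$?}

The next lemma is standard (see~\cite{GKO} for the first part). We include the short proof.

\begin{lemma}\label{lem:mss}
\mss\ is W[1]-hard with respect to $d$, and under ETH it has no $f(d)n^{o(d)}$ algorithm.
\end{lemma}
\begin{proof}
Take an instance of \textsc{Multicolored Clique} in which the vertices of each class are numbered $1,\dots,\nu$. Use a coordinate with target $1$ for each class and each unordered pair of classes, and a coordinate with target $\nu$ for each ordered pair. Vertex $i$ of class $a$ gives a vector with $1$ in coordinate $a$ and $i$ in all coordinates $(a,b)$. An edge between vertex $i$ of class $a$ and vertex $j$ of class $b$ gives a vector with $1$ in $\{a,b\}$, $\nu-i$ in $(a,b)$ and $\nu-j$ in $(b,a)$. The solutions are exactly the multicolored cliques.

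Under ETH and by sparsification, \textsc{Monotone 1-in-3-SAT} with $r$ clauses has no $2^{\varepsilon r}$ algorithm for some $\varepsilon>0$. An instance is a system $B\mathbf x=\mathbf 1$ in binary variables, with three ones in each row. Split the rows into $d$ blocks of at most $\lceil r/d\rceil$ rows, and read each block as a number in base $4$. No carries occur, so we get an equivalent instance of dimension $d$ and unary size $4^{\lceil r/d\rceil}(rd)^{O(1)}$. For a large constant $d$, an $f(d)n^{o(d)}$ algorithm would solve it too quickly.
\end{proof}

\paragraph*{The switch gadget}
Fix a common threshold $\ell\ge1$. Let $C'\subseteq C$ and $K\ge0$. A \emph{switch} on $C'$ with base $K$ is a vertex $v\in V$ with some neighbors called \emph{ports}. The ports have distinct colors from $C'$, and each is declared \emph{low} or \emph{high} for $v$. The other neighbors of $v$ of color $c\in C'$ are leaves. There are $K$ of them if $c$ is the color of a low port, $K+\ell$ if it is the color of a high port, and $K+1$ otherwise.

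The count of a low color is thus $K$ or $K+1$, the count of a high color is $K+\ell$ or $K+\ell+1$, and every other count in $C'$ is $K+1$. Call $v$ \emph{on} if it takes all its low ports. Then
\begin{equation}\label{eq:switch}
\text{the counts in $C'$ differ by at most $\ell$}\iff\text{$v$ is on or takes no high port.}
\end{equation}

\begin{theorem}\label{thm:hard}
Fix $\ell\ge1$. The following problems are W[1]-hard with respect to $q$, and under ETH they have no $f(q)n^{o(q)}$ algorithm, even if all vertices of $U$ have degree at most two:
\begin{enumerate}
\item[(a)] \fm\ with threshold $\ell$ on minors of subdivided fans;
\item[(b)] \fm\ with threshold $\ell$ on subgraphs of the necklaces $N_{t,t}$;
\item[(c)] \lcm\ with $\kappa=1$ on subgraphs of thick paths.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an instance of \mss. We may assume that all $\mathbf s_i$ are nonzero and $\boldsymbol\tau\le\sum_i\mathbf s_i$. Put $(g_1,\dots,g_{2d})=(\boldsymbol\tau,\sum_i\mathbf s_i-\boldsymbol\tau)$. The three reductions use the colors $[2d]$ and at most three more, and they share the following skeleton.

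For each $i\in[m]$, let $\sigma=\|\mathbf s_i\|_1$ and create a path with vertices $v_1,\dots,v_{4\sigma}\in V$ as follows. The vertices $v_{2j-1},v_{2j}$ share a port of color $\alpha$, which is low for both. The vertices $v_{2j},v_{2j+1}$ share a port of color $\beta$, which is high for both. Label the $\sigma$ even vertices of the first half so that each $j\in[d]$ is used $(\mathbf s_i)_j$ times. Label the $\sigma$ odd vertices of the second half so that each $d+j$ is used $(\mathbf s_i)_j$ times. Let $z_1,\dots,z_N$ list the $V$-vertices of all $m$ paths, one path after another. Note that $g_j\le N/4$. The skeleton has two properties.
\begin{enumerate}
\item[(S1)] For a yes-instance, some set $O\subseteq\{z_1,\dots,z_N\}$ contains exactly one neighbor of each $\alpha$-port and each $\beta$-port, and exactly $g_j$ vertices of each label $j$.
\item[(S2)] If some set $O$ contains at most one neighbor of each $\alpha$-port, at least one neighbor of each $\beta$-port, and at most $g_j$ vertices of each label $j$, then we have a yes-instance.
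\end{enumerate}
For (S1), take the even vertices of path $i$ if $i$ is in the solution, and the odd vertices otherwise. For (S2), note that $v_{2j}\notin O$ implies $v_{2j+1}\in O$ and hence $v_{2j+2}\notin O$. So on each path, $O$ contains all even vertices of the first half or all odd vertices of the second half. Let $I$ be the set of paths of the first kind. Then $\sum_{i\in I}\mathbf s_i\le\boldsymbol\tau$ and $\sum_{i\notin I}\mathbf s_i\le\sum_i\mathbf s_i-\boldsymbol\tau$, so $I$ is a solution.

\paragraph*{(a) Subdivided fans}
Let $C=[2d]\cup\{\alpha,\beta\}$ and add a vertex $h$ to $V$. Each vertex with label $j$ gets a low port of color $j$ that is also adjacent to $h$. Make every $z_i$ a switch on $C$ with base $0$. Let $S_j$ be the number of vertices with label $j$. Attach to $h$ exactly $N$ leaves of color $\alpha$, $N+\ell$ leaves of color $\beta$, and $N-S_j+g_j$ leaves of each color $j\in[2d]$.

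This graph is a minor of a large $F_t$. Indeed, each path vertex can be obtained by contracting a long segment of the rim, and each subdivided spoke can be kept, deleted, or turned into a leaf at either end.

\smallskip\noindent\textbf{Proof of Sufficiency.}
Take $O$ from (S1). The vertices of $O$ take all their ports, and $h$ takes the remaining ports. The switches are fair by~\eqref{eq:switch}. The vertex $h$ is fair because $\mu_j(h)=N$ for all $j\in[2d]$.

\smallskip\noindent\textbf{Proof of Necessity.}
In a fair assignment, $\mu_j(h)\ge\mu_\beta(h)-\ell=N$. So the switches take at most $g_j$ ports of color $j$. By~\eqref{eq:switch}, the set of switches that are on satisfies the hypothesis of (S2).

\paragraph*{(b) Necklaces}
Let $C=[2d]\cup\{\alpha,\beta,\gamma\}$. For each vertex $z$ with a label $j$, add a vertex $w_z\in V$ and two common neighbors of $z$ and $w_z$, namely $u_z$ of color $\gamma$ and $u'_z$ of color $j$. Make $w_z$ a switch on $C$ with base $0$, low port $u_z$ and high port $u'_z$. Declare $u_z$ a low port of $z$, and make every $z_i$ a switch on $\{\alpha,\beta,\gamma\}$ with base $N$.

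For each $j\in[2d]$, add the following \emph{supply vertices} of color $j$: $N+\ell$ common neighbors of $z_i$ and $z_{i+1}$ for each $i<N$, then $N+\ell$ leaves at $z_1$, and $N/2-g_j$ leaves at $z_N$. There are $N(N+\ell)+N/2-g_j$ of them. The resulting graph is a subgraph of a large $N_{t,t}$, since deleting one edge turns a common neighbor into a leaf.

\smallskip\noindent\textbf{Proof of Sufficiency.}
Take $O$ from (S1), so $|O|=N/2$. The vertices of $O$ take all their ports. Both $u_z$ and $u'_z$ go to $z$ if $z\in O$, and to $w_z$ otherwise. Thus $w_z$ is fair.

Fix $j\in[2d]$. Let $e_i$ be the number of vertices in $O\cap\{z_1,\dots,z_i\}$ that do not have label $j$. Then $e_0=0$ and $e_N=N/2-g_j$. Among the supply vertices of color $j$ between $z_i$ and $z_{i+1}$, give $e_i$ to $z_i$ and the rest to $z_{i+1}$. Now every $z_i$ takes $N+\ell+e_i-e_{i-1}$ supply vertices of color $j$. Counting $u'_{z_i}$ as well, $\mu_j(z_i)$ is $N+\ell+1$ if $z_i\in O$ and $N+\ell$ otherwise. So all counts at $z_i$ lie in $[N+1,N+\ell+1]$ in the first case and in $[N,N+\ell]$ in the second.

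\smallskip\noindent\textbf{Proof of Necessity.}
In a fair assignment,
\[
\sum_i\mu_j(z_i)\le\sum_i(\mu_\alpha(z_i)+\ell)=N(N+\ell)+N/2 .
\]
The vertices $z_i$ take all supply vertices, so they take at most $g_j$ vertices $u'_z$ of color $j$. If a labeled vertex $z$ is on, then it takes $u_z$. Then $w_z$ is not on, and by~\eqref{eq:switch} the vertex $z$ also takes $u'_z$. Hence (S2) applies to the set of those $z_i$ that are on.

\paragraph*{(c) Thick paths}
Let $C=[2d]\cup\{\alpha,\beta\}$ and start from the skeleton, without leaves. For each $j\in[2d]$, add vertices of color $j$ as follows: $N$ common neighbors of each pair $z_i,z_{i+1}$, then $N$ leaves at $z_1$, and $g_j$ leaves at $z_N$. Require $\mu_\beta(z)=\mu_\alpha(z)$ whenever $z$ has a $\beta$-port. Require $\mu_j(z)=N+\mu_\alpha(z)$ if $z$ has label $j$, and $\mu_j(z)=N$ otherwise.

For sufficiency, distribute the vertices as in (b), where $e_i$ now counts the vertices of $O\cap\{z_1,\dots,z_i\}$ that have label $j$. For necessity, note that there are $N^2+g_j$ vertices of color $j$. So exactly $g_j$ vertices with label $j$ take their $\alpha$-port, and (S2) applies to the set of vertices that take their $\alpha$-port.

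\smallskip
All three constructions take polynomial time and have $q\le2d+3$. The theorem follows from Lemma~\ref{lem:mss}.
\end{proof}

\begin{theorem}\label{thm:planar}
For every fixed $\ell\ge1$, \fm\ is NP-hard on planar graphs with $q=3$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Planar 3-SAT}~\cite{Lic}. Replace a variable with $o$ occurrences by a cycle of switches $v_1,\dots,v_{2o}$ on $\{\alpha,\beta,\gamma\}$ with base $0$. As before, $v_{2j-1},v_{2j}$ share a low $\alpha$-port, and $v_{2j},v_{2j+1}$ share a high $\beta$-port, with indices modulo $2o$. Each clause becomes a vertex of color $\gamma$. The clause of the $j$-th occurrence, in the cyclic order of the embedding, is a high port of $v_{2j-1}$ if the occurrence is positive, and of $v_{2j}$ otherwise. The graph is planar.

In a fair assignment, each $\alpha$-port has at most one neighbor that is on, and each $\beta$-port has at least one. Summing around the cycle shows that all these bounds are tight. So the switches that are on are exactly the odd ones or exactly the even ones. This defines a truth value. Every clause is taken by a switch that is on, so it is satisfied. Conversely, given a satisfying assignment, let the switches of true literals take all $\alpha$-ports, $\beta$-ports and clauses. This is fair by~\eqref{eq:switch}.
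\end{proof}

\section{FPT Results}
In this section we prove the exchange theorem, derive the algorithms from it, and complete the classification. We begin with a lemma on fans.

A \emph{ring} of length $m+1\ge2$ in a multigraph $D$ consists of edge-disjoint subgraphs $D_0,\dots,D_m$ with union $D$, called \emph{beads}, and distinct vertices $a_0,\dots,a_m$, called \emph{joints}. The joint $a_i$ lies exactly in $D_i$ and $D_{i+1}$, with indices modulo $m+1$. Every other vertex lies in exactly one bead. The \emph{ends} of $D_i$ are $a_{i-1}$ and $a_i$, and its other vertices form its \emph{interior}.

\begin{lemma}\label{lem:ring}
There is a computable function $\rho$ with the following property for $t,m\ge2$. Let $D$ be a connected multigraph with no $t$-fan minor, and let $P$ be a path in $D$. Let $\mathcal Q$ be a family of $\rho(t,m)$ disjoint connected vertex sets, each containing exactly one vertex of $P$. Then $D$ has a ring of length $m+1$ whose joints lie on $P$, such that the interior of every bead contains a member of $\mathcal Q$.
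\end{lemma}
\begin{proof}
Extend $\mathcal Q$ to a partition of $V(D)$ into connected sets $B_1,\dots,B_\rho$ that meet $P$ in consecutive subpaths, in this order. An edge \emph{crosses} $i\in[\rho-1]$ if it joins $B_1\cup\dots\cup B_i$ to the rest. The edges crossing $i$ meet fewer than $t$ sets $B_j$ with $j>i$, since otherwise contracting $B_1\cup\dots\cup B_i$ yields the hub of a $t$-fan minor. Symmetrically, they meet fewer than $t$ sets $B_j$ with $j\le i$.

Give a triple $i<j<l$ type 1 if some edge crosses $i$ and $j$ but not $l$. Failing that, give it type 2 if some edge crosses $j$ and $l$ but not $i$, and type 0 otherwise. Put $g=(m+1)(t+1)$. By Ramsey's theorem, for large $\rho$ there are $i_1<\dots<i_g$ whose triples all have the same type. If this is type 1, the triples $(i_1,i_j,i_{j+1})$ give edges that cross $i_1$ and end in $g-2\ge t$ different sets on the right, which is impossible. Type 2 is excluded symmetrically. So the type is 0.

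The indices $i_1,\dots,i_g$ cut the sequence $B_1,\dots,B_\rho$ into connected sets $R_0,\dots,R_g$. An edge that crosses two of these indices crosses all of them. Let $D^\circ$ be obtained by deleting the edges between $R_0$ and $R_g$. Then $D^\circ$ is connected and contains $P$, and each of its edges lies inside one $R_j$ or joins two consecutive ones.

For $i\in[0,m]$, let $W_i$ be the union of the $t$ sets $R_j$ with $i(t+1)<j<(i+1)(t+1)$. We claim that some vertex $a_i\in W_i$ separates the sets before $W_i$ from the sets after $W_i$ in $D^\circ$. Otherwise, Menger's theorem gives two disjoint paths $P_1,P_2$ in $W_i$, each meeting all its $t$ sets. Inside each of these sets, take a shortest path from $P_1$ to $P_2$. Contracting $P_1$ now yields the hub of a $t$-fan minor, a contradiction. Clearly $a_i$ lies on $P$.

The vertex $a_i$ separates $a_j$ from $a_l$ in $D^\circ$ whenever $j<i<l$. So each component of $D^\circ-\{a_0,\dots,a_m\}$, and each edge between two of these vertices, attaches within a single pair $\{a_{i-1},a_i\}$ with $i\in[m]$. The component containing $R_0$ attaches only to $a_0$, and the one containing $R_g$ only to $a_m$. Put these two components, their attaching edges and the deleted edges into $D_0$. Put every other component with its attaching edges, and every edge between joints, into a bead $D_i$ whose ends include its attachments. For $i\in[m]$, the component containing $R_{i(t+1)}$ contains the part of $P$ between $a_{i-1}$ and $a_i$, so it goes to $D_i$. This is the required ring.
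\end{proof}

Let $e_{v,c}$ be the unit vectors of $\mathbb Z^{V\times C}$. An \emph{arc} of color $c$ from $v$ to $v'\ne v$ is the vector $e_{v',c}-e_{v,c}$. A \emph{token} at $v$ is a nonzero vector supported on $\{v\}\times C$. The tokens $\pm e_{v,c}$ are \emph{simple}, and the tokens $\pm\sum_{c\in C}e_{v,c}$ are \emph{full}. A vector is \emph{incident} with $v$ if it is nonzero on $\{v\}\times C$.

An \emph{exchange} in $G$ is a nonempty finite multiset $X$ of arcs and tokens with sum zero, in which each arc has a \emph{carrier}. The carrier is a common neighbor in $G$ of the ends of the arc, and different arcs have different carriers. The exchange is \emph{minimal} if no nonempty proper submultiset has sum zero. The \emph{load} of $v$ is the number of elements of $X$ incident with $v$. Finally, call $v\in V$ \emph{active} if its degree in $G$ is at least $q$.

In the application, an arc will move its carrier to another receiver. A full token will shift the interval that contains the color counts of a vertex, and a simple token will move one count relative to this interval. An inactive vertex always has a count equal to zero, so its interval never needs to move.

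\begin{theorem}\label{thm:exchange}
Let $t\ge2$, let $G$ have no $F_t$ minor, and let $X$ be a minimal exchange in $G$.
\begin{enumerate}
\item[(a)] Suppose that $q\ge2$, that $G$ has no $N_{t,q-2}$ minor, and that every token is simple or is a full token at an active vertex. Then all loads are bounded by a computable function of $t$ and $q$.
\item[(b)] Suppose that $G$ has no $T_t$ minor and that all entries of tokens have absolute value at most $h$, where $h\ge1$. Then all loads are bounded by a computable function of $t$, $q$ and $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove both parts together, with $h=1$ in (a). Let $D$ be the undirected multigraph whose vertices are those of positive load and whose edges are the arcs of $X$. It is connected by minimality. Subdividing every edge by its carrier gives a subgraph of $G$, so $D$ has no $t$-fan minor. Fix $r\in V(D)$. We bound the load of $r$.

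Suppose that $D$ has a bridge, and let $W$ be its side not containing $r$. The elements incident with $W$ sum to a simple token at the end of the bridge outside $W$. Replacing them by this token gives a smaller minimal exchange with the same load at $r$. So we may assume that $D$ has no bridge. Put
\[
\lambda=qt^2,\qquad m=2\lambda(2q+1),\qquad k=6q\lambda,\qquad \Delta=k^{\,t\rho(t,2)},\qquad \rho^*=\rho(t,m+1).
\]
Let $Z$ consist of $r$ and all vertices joined to $r$ by $k$ edge-disjoint paths in $D$. An edge cut with fewer than $k$ edges has all of $Z$ on one side. So Menger's theorem gives two facts.
\begin{enumerate}
\item[(Z1)] Any two vertices of $Z$ are joined by $k$ edge-disjoint paths.
\item[(Z2)] A vertex with $k$ edge-disjoint paths to $Z$ belongs to $Z$.
\end{enumerate}
Call a bead \emph{thick} if it contains $k/2$ edge-disjoint paths between its ends. A thick bead is connected, because $D$ is.

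\paragraph*{Step 1. Thick beads}
\emph{Let $j\ge1$, and let $P$ and $\mathcal Q$ be as in Lemma~\ref{lem:ring}, with $|\mathcal Q|=\rho(t,j+1)$. Suppose that every member of $\mathcal Q$ meets $Z$. Then some ring of length at least $j+1$ has $j$ consecutive thick beads with ends in $Z\cap V(P)$, each with a member of $\mathcal Q$ in its interior.}

Take the ring of length $j+2$ from Lemma~\ref{lem:ring}. Any two joints separate two interior vertices that lie in $Z$. By (Z1), one of the two joints lies on $k/2$ edge-disjoint paths between these vertices, and by (Z2) it belongs to $Z$. So at most one joint is outside $Z$. If there is such a joint, merge its two beads. Now all joints are in $Z$. If two beads were not thick, each would have a cut of fewer than $k/2$ edges between its ends. The union of these cuts would separate two joints, contrary to (Z1). So all beads but at most one are thick.

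\paragraph*{Step 2. The components of $D-Z$}
\emph{Every component $K$ of $D-Z$ has at most $\Delta$ edges to $Z$.}

Suppose not. Take a spanning tree of $K$, add a new leaf for each edge from $K$ to $Z$, and keep the minimal subtree containing the new leaves. By (Z2), its maximum degree is less than $k$. It has more than $\Delta$ leaves, so some path between two leaves contains $t\rho(t,2)$ vertices of degree at least three. Let $P$ be this path without its ends, so $P$ lies in $K$. The third branches at these vertices give $t\rho(t,2)$ paths from $P$ to $Z$ that are disjoint except possibly at their last vertices. No $t$ of them have the same last vertex, as this would give a $t$-fan minor. Hence $\rho(t,2)$ of them are disjoint. Step 1 with $j=1$ now gives a vertex of $Z$ on $P$, a contradiction.

\paragraph*{Step 3. Excluding long paths}
We first choose a set $Y\subseteq Z$ containing $r$. In case (b), put $Y=Z$. In case (a), say that $z\in Z$ \emph{sees} $v\ne z$ if $D$ has a path from $z$ to $v$ with no internal vertex in $Z$. Call $z\in Z\setminus\{r\}$ \emph{clean} if it sees exactly two active vertices and both lie in $Z$. Let $Y$ be the set of vertices of $Z$ that are not clean. Note that if $Z\ne\{r\}$, then every vertex of $Z$ has degree at least $k\ge q$ in $D$, and so it is active.

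\emph{No path of $D$ contains more than $\rho^*$ vertices of $Y$.}

Suppose that one does. Apply Step 1 to single vertices of $Y\setminus\{r\}$ on this path. We get consecutive thick beads $D_1,\dots,D_m$ with ends in $Z$, each with an interior vertex in $Y\setminus\{r\}$. Let $G_i\subseteq G$ be the subdivision of $D_i$ by its carriers. A minimum edge cut between the ends of $D_i$ has at least $k/2\ge t$ edges, and both its sides are connected. Contracting the two sides gives the following fact.
\begin{equation}\label{eq:link}
\text{$G_i$ can be contracted so that its two ends have $t$ common neighbors.}
\end{equation}
In case (b), this yields a $T_t$ minor, a contradiction. So assume case (a). We will find a necklace.

Fix $i$, and let $a,b$ be the ends of $D_i$. We claim that some active interior vertex $w_i$ does not separate $a$ from $b$ in $D_i$. Otherwise, each active interior vertex lies on all $a$--$b$ paths in $D_i$, and so it is in $Z$ by (Z2). List these vertices along one such path, with $a$ first and $b$ last. Each interior member of the list sees its predecessor and its successor. It sees no other member, since the members in between separate $a$ from $b$. It sees nothing outside $D_i$, since $a,b\in Z$. Hence all interior vertices in $Z\setminus\{r\}$ are clean, a contradiction.

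Since $D$ has no bridge, $G_i$ has two paths from $w_i$ to $\{a,b\}$ with no common vertex in $U$. We choose a vertex $u_i$ on the first path, a vertex $u'_i$ on the second, and a set $A_i\supseteq\{u_i,u'_i\}$ of $q$ neighbors of $w_i$ in $G$.
\begin{itemize}
\item If $w_i$ has degree at least $q$ in $D$, let $u_i,u'_i$ be the vertices following $w_i$ on the paths. Choose $A_i$ among the neighbors of $w_i$ in $G_i$. An $a$--$b$ path of $G_i$ that avoids $w_i$ also avoids $A_i$.
\item Otherwise, let $u_i,u'_i$ be the last vertices on the paths that are adjacent to $w_i$ in $G$. Choose the rest of $A_i$ arbitrarily, which is possible as $w_i$ is active. Fewer than $2q$ of the $k/2$ edge-disjoint $a$--$b$ paths meet $A_i\cup\{w_i\}$, so one of them avoids this set.
\end{itemize}
In both cases, $a$ and $b$ lie in the same component $H_i$ of $G_i-(A_i\cup\{w_i\})$. The parts of the two paths after $u_i$ and $u'_i$ lie in $H_i$. So both $u_i$ and $u'_i$ have a neighbor in $H_i$.

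The set $A_i$ may meet other beads. Form a digraph on $[m]$ with an arc from $i$ to $j\ne i$ if $A_i$ meets $G_j$. Each vertex of $U$ lies in at most one $G_j$, so all outdegrees are at most $q$. The underlying graph is therefore $(2q+1)$-colorable, and it has an independent set $J$ of size $2\lambda$. Let $J'$ consist of the first, third, fifth, \dots\ elements of $J$. Treat the beads as follows.
\begin{itemize}
\item For $i\in J'$, contract $H_i$ and keep $u_i,u'_i,w_i$.
\item For $i\in J\setminus J'$, apply~\eqref{eq:link}.
\item For $i\notin J$, contract a path between the ends of $G_i$ that avoids $\bigcup_{j\in J}A_j$. Such a path exists because $2q\lambda<k/2$.
\end{itemize}
We obtain a sequence of $\lambda$ contracted vertices, one for each $i\in J'$, in which consecutive vertices have $t$ common neighbors. The vertex for $i$ is joined to $w_i$ through both $u_i$ and $u'_i$. The other $q-2$ vertices of $A_i$ have not been used anywhere. Call them \emph{spare} for $i$.

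If one vertex is spare for $t$ indices of $J'$, then it is the hub of an $F_t$ minor in which the corresponding vertices $w_i$ subdivide the spokes. So each index shares a spare vertex with fewer than $qt$ others. We can thus greedily choose $\lambda/(qt)=t$ indices with disjoint sets of spare vertices. Between consecutive chosen indices, keep one set of $t$ common neighbors and contract the rest of the sequence. This gives an $N_{t,q-2}$ minor, a contradiction.

\paragraph*{Step 4. Grouping the elements}
For a component $K$ of $D-Y$, let $X_K$ consist of the elements of $X$ incident with a vertex of $K$.

\emph{The component $K$ has at most $\Delta$ neighbors in $Y$. Moreover, $X_K$ can be partitioned into groups such that each group sums to zero on $K\times C$ and has at most $\Delta$ elements incident with $Y$.}

If $K\cap Z=\emptyset$, then $K$ is a component of $D-Z$. By Step 2, we can take $X_K$ as a single group. Otherwise we are in case (a). Consider the graph on $Z$ in which two vertices are adjacent if they see each other. It is connected, it contains $r\in Y$, and its clean vertices have degree two. The set $K\cap Z$ is a component of this graph minus $Y$. So it is a path $z_1,\dots,z_p$, continued at its two ends by vertices $z_0,z_{p+1}\in Y$. Here $z_0=z_{p+1}$ is possible only if $p\ge2$. Every vertex of $K\setminus Z$ and every neighbor of $K$ is seen by one of $z_1,\dots,z_p$. Hence $K\setminus Z$ has no active vertex, and $K$ has no neighbors other than $z_0$ and $z_{p+1}$.

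Only arcs and simple tokens are incident with $K\setminus Z$. For each $v\in K\setminus Z$ and $c\in C$, pair the elements with entry $1$ at $(v,c)$ with the elements with entry $-1$ there. These pairs link $X_K$ into paths and cycles, which we call \emph{strands}. An element that is in no pair is a strand by itself. Each strand has at most two incidences with $Z$. Its sum is zero, a simple or full token at a vertex of $Z$, or an arc between two vertices of $Z$ that see each other.

Make a group of every strand whose sum vanishes on $K\times C$. Then, as long as two remaining strands have opposite sums, make a group of these two. Each strand that is left has, up to sign, one of the sums
\[
e_{z_{i+1},c}-e_{z_i,c}\quad(i\in[0,p]),\qquad -e_{z_i,c}\quad(i\in[p]),\qquad -\textstyle\sum_c e_{z_i,c}\quad(i\in[p]),
\]
and none of these occurs with both signs. Let $y_{i,c}$, $s_{i,c}$ and $x_i$ be their respective signed multiplicities. The sum of these strands vanishes on $K\times C$, which means that
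\begin{equation}\label{eq:bal}
y_{i-1,c}-y_{i,c}=x_i+s_{i,c}\qquad(i\in[p],\ c\in C).
\end{equation}
Define potentials $\pi_i=x_1+\dots+x_i$ and $\pi_{i,c}=\pi_i+y_{i,c}$ for $i\in[0,p]$. Then
\begin{equation}\label{eq:pot}
x_i=\pi_i-\pi_{i-1},\qquad y_{i,c}=\pi_{i,c}-\pi_i,\qquad s_{i,c}=\pi_{i-1,c}-\pi_{i,c}.
\end{equation}
Conversely, any potentials give a solution of~\eqref{eq:bal} through~\eqref{eq:pot}. We now use the classical decomposition into level sets. For an integer $\theta$, replace each potential by $1$ if it is at least $\theta$, and by $0$ otherwise. This gives a solution of~\eqref{eq:bal} with entries in $\{-1,0,1\}$. Each nonzero entry has the sign of the original entry, and these solutions sum over $\theta$ to the original solution. We can therefore distribute the remaining strands into groups indexed by $\theta$. Each such group sums to zero on $K\times C$. Its elements incident with $Y$ come from the entries $y_{0,c}$ and $y_{p,c}$, so there are at most $2q\le\Delta$ of them.

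\paragraph*{Step 5. Counting the groups}
Make each element that lies in no $X_K$ a group by itself, and discard empty groups. The groups partition $X$, and the sum of each group is supported on $Y\times C$. Let $A$ be the matrix with rows $Y\times C$ whose columns are these sums. Then $\|A\|_\infty\le\max(\Delta,h)$. Since $X$ is minimal, $A$ satisfies the hypothesis of Theorem~\ref{thm:kpw}.

It remains to bound $\td_D(A)$. Let $D'$ be obtained from $D$ by contracting every component of $D-Y$. A path in $D'$ has no two consecutive contracted vertices, and it lifts to a path of $D$ through the same vertices of $Y$. By Step 3, it has at most $2\rho^*+1$ vertices. So a depth-first search tree of $D'$ is an elimination tree of height at most $2\rho^*+1$.

Let each node $y\in Y$ of this tree represent itself, and let each contracted node represent its at most $\Delta$ neighbors. The nodes representing $y$ are connected in $D'$, so one of them is an ancestor of all the others. Place the $q$ rows $(y,c)$ at that node. The vertices incident with any one column are represented by one node or by two adjacent nodes. So their rows are placed along one path from the root. Replacing each node by a path on its rows shows that $\td_D(A)\le q\Delta(2\rho^*+1)$.

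Theorem~\ref{thm:kpw} now bounds the number of groups. Each group contributes at most $\Delta$ to the load of $r$, and the proof is complete.
\end{proof}

We turn to the algorithms. For an assignment $M$, define a penalty at each $v\in V$. In \gfm, it is
\[
\varphi_v(M)=\min_{x}\ \sum_{c\in C}\dist\bigl(\mu_c(v)-x,\,[0,L(v)]\bigr),
\]
where $x$ ranges over $[0,|U|]$ if $v$ is active, and $x=0$ otherwise. In \lcm, it is the sum of $\max(0,\mathbf a\cdot\mu(v)-b)$ over the inequalities at $v$. In both problems, $M$ is feasible exactly when all penalties vanish. For the first problem, this uses the fact that an inactive vertex has a count equal to zero.

Allow integer edge costs $\omega$, and put
\[
\Psi(M)=\omega(M)+\Lambda\sum_{v\in V}\varphi_v(M),\qquad \Lambda=1+\sum_{e\in E}|\omega(e)|.
\]
If a feasible assignment exists, then the minimizers of $\Psi$ are the feasible assignments of minimum cost. Say that $M'$ is \emph{$d$-close} to $M$ if, in passing from $M$ to $M'$, every $v\in V$ gains at most $d$ and loses at most $d$ vertices of each color.

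\begin{lemma}\label{lem:dp}
Given $M$, an integer $d\ge1$ and a tree decomposition of $G$ of width $w$, we can minimize $\Psi$ over the assignments $d$-close to $M$ in time $(d+1)^{O(q(w+1))}n^{O(1)}$. In particular, both problems can be solved in time $n^{O(q(w+1))}$.
\end{lemma}
\begin{proof}
Use a nice tree decomposition with introduce-edge nodes~\cite{Cygan}. A state describes the choices made on the edges introduced so far. For each $u\in U$ in the bag, it records whether $u$ is assigned. For each $v\in V$ in the bag and each color, it records the gain and the loss, both in $[0,d]$. The table stores the minimum, over partial assignments with this state, of the cost plus $\Lambda$ times the penalties of the forgotten vertices.

At an introduce-edge node, we try both choices for the edge and update the state. At a join node, we add the gains and the losses, and we require that no $u$ is assigned on both sides. A vertex $u\in U$ must be assigned when it is forgotten. When $v\in V$ is forgotten, the state determines its counts, and we add $\Lambda\varphi_v$. There are at most $(d+1)^{2q(w+1)}$ states per node. For the last assertion, take $d=n$.
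\end{proof}

\begin{theorem}\label{thm:fpt}
There are computable functions $f,f'$ such that the following hold for $t\ge2$, with absolute constants in the exponents.
\begin{enumerate}
\item[(a)] \gfm\ can be solved in polynomial time if $q\le2$. For $q\ge3$, it can be solved in time $f(t,q)n^{O(1)}$ if $G$ has neither $F_t$ nor $N_{t,q-2}$ as a minor.
\item[(b)] \lcm\ can be solved in time $f'(t,q,\kappa)n^{O(1)}$ if $G$ has neither $F_t$ nor $T_t$ as a minor.
\end{enumerate}
If the instance is feasible, a feasible assignment of minimum cost is found within the same time.
\end{theorem}
\begin{proof}
First let $q\le2$ in (a); compare~\cite{BK}. Use a binary variable for each edge, an equation for each $u\in U$, and the equations $\mu_c(v)=x_v+s_{v,c}$ with $x_v\in[0,|U|]$ and $s_{v,c}\in[0,L(v)]$. Every column of this integer program has $\ell_1$-norm at most two. So it can be solved in polynomial time~\cite[Theorem~36.1]{Sch}.

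In the other cases, let $M^*$ minimize $\Psi$, and let $M$ be an assignment with $\Psi(M)>\Psi(M^*)$. Denote their counts by $\mu^*$ and $\mu$. We build an exchange $X$. For every $u\in U$ assigned differently by the two, take an arc of color $\col(u)$ from its partner in $M$ to its partner in $M^*$, with carrier $u$. These arcs sum to $\mu^*-\mu$. We add tokens that cancel this sum.

\emph{Tokens for (a).} Let $x_v$ and $x^*_v$ attain the minima in $\varphi_v(M)$ and $\varphi_v(M^*)$. Put $s_{v,c}=\mu_c(v)-x_v$ and $s^*_{v,c}=\mu^*_c(v)-x^*_v$. For each $v$, add $|x_v-x^*_v|$ equal full tokens with sum $(x_v-x^*_v)\sum_ce_{v,c}$. For each $v$ and $c$, add $|s_{v,c}-s^*_{v,c}|$ equal simple tokens with sum $(s_{v,c}-s^*_{v,c})e_{v,c}$. Full tokens occur only at active vertices.

\emph{Tokens for (b).} The hyperplanes through the origin with nonzero normals in $[-\kappa,\kappa]^C$ cut $\mathbb R^C$ into finitely many closed pointed rational cones. Each cone has a finite Hilbert basis, that is, a finite set of its integer points that generates all its integer points under addition~\cite[Theorem~16.4]{SchIP}. Let $h=h(q,\kappa)$ bound the absolute values of the entries in these bases. Write $\mu^*(v)-\mu(v)$ as a sum of basis vectors of one cone containing it, and add their negatives as tokens at $v$.

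Split $X$ into minimal exchanges $X_1,\dots,X_p$. Let $M_j$ be obtained from $M$ by moving the carriers of the arcs of $X_j$ to their partners in $M^*$, and let $\mu^j$ be its counts. By Theorem~\ref{thm:exchange}, every $M_j$ is $d$-close to $M$, for a number $d$ computable from the parameters. We claim that
\begin{equation}\label{eq:super}
\sum_{j=1}^p\bigl(\Psi(M_j)-\Psi(M)\bigr)\le\Psi(M^*)-\Psi(M).
\end{equation}
The cost terms satisfy~\eqref{eq:super} with equality. For the penalties, recall that if $\psi$ is convex and $\delta_1,\dots,\delta_p$ are all nonnegative or all nonpositive, then
\begin{equation}\label{eq:convex}
\sum_j\bigl(\psi(s+\delta_j)-\psi(s)\bigr)\le\psi\Bigl(s+\sum_j\delta_j\Bigr)-\psi(s).
\end{equation}
In (a), the tokens of $X_j$ give a representation $\mu^j_c(v)=x^j_v+s^j_{v,c}$ in which $x^j_v$ lies between $x_v$ and $x^*_v$. The increments $s^j_{v,c}-s_{v,c}$ have a common sign and sum to $s^*_{v,c}-s_{v,c}$. Since $\varphi_v(M_j)\le\sum_c\dist(s^j_{v,c},[0,L(v)])$, inequality~\eqref{eq:convex} gives~\eqref{eq:super}. In (b), the vectors $\mu^j(v)-\mu(v)$ lie in one cone. So for every inequality at $v$, the increments $\mathbf a\cdot(\mu^j(v)-\mu(v))$ have a common sign, and~\eqref{eq:convex} applies again.

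At most $|U|$ of the assignments $M_j$ differ from $M$. By~\eqref{eq:super}, one of them satisfies
\[
\Psi(M_j)-\Psi(M^*)\le(1-1/|U|)\bigl(\Psi(M)-\Psi(M^*)\bigr).
\]
The algorithm starts from any assignment and replaces it by a best $d$-close assignment for as long as $\Psi$ decreases. The gap to the optimum is an integer with polynomially many bits. So the algorithm reaches the optimum after polynomially many rounds. Since $F_t$ is planar, the treewidth of $G$ is bounded in terms of $t$, and Lemma~\ref{lem:dp} performs each round within the claimed time.
\end{proof}

We can now state and prove the classification.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a minor-closed class, and consider \gfm\ on $\mathcal G$.
\begin{enumerate}
\item[(i)] If $\mathcal G$ contains neither $F_t$ nor $N_{t,t}$ for some $t$, then the problem can be solved in time $f(q)n^c$. The computable function $f$ and the constant $c$ depend only on $t$.
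\item[(ii)] If (i) does not apply and $\mathcal G$ has bounded treewidth, then the problem can be solved in time $n^{O(q)}$ and is W[1]-hard with respect to $q$. Under ETH, it has no $f(q)n^{o(q)}$ algorithm.
\item[(iii)] If $\mathcal G$ has unbounded treewidth, then the problem is NP-hard for $q=3$.
\end{enumerate}
The same holds for \fm\ with any fixed $\ell\ge1$. With $T_t$ in place of $N_{t,t}$, it holds for \lcm\ with any fixed $\kappa\ge1$, where $f$ also depends on $\kappa$.
\end{theorem}
\begin{proof}
In (i), if $q\ge t+2$, then $G$ has no $N_{t,q-2}$ minor and Theorem~\ref{thm:fpt}(a) applies. If $q\le t+1$, then both $q$ and the treewidth are bounded in terms of $t$, and Lemma~\ref{lem:dp} applies. For linear constraints, use Theorem~\ref{thm:fpt}(b).

In (ii), the algorithm is that of Lemma~\ref{lem:dp}. The two obstruction families are increasing, so $\mathcal G$ contains one of them entirely. The lower bounds follow from Theorem~\ref{thm:hard}. In (iii), $\mathcal G$ contains all planar graphs~\cite{RS5}, and Theorem~\ref{thm:planar} applies.
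\end{proof}

The two classifications differ. The minors of thick paths include neither $F_2$ nor $N_{3,0}$. On this class, fair matching is therefore FPT, while general linear constraints make the problem W[1]-hard.

\begin{corollary}\label{cor:par}
Let $\mathsf p$ be a computable graph parameter that does not increase under taking minors.
\begin{enumerate}
\item[(a)] \gfm\ is FPT with respect to $(\mathsf p,q)$ if $\mathsf p$ is unbounded both on the graphs $F_t$ and on the graphs $N_{t,1}$. It is W[1]-hard if $\mathsf p$ is bounded on the graphs $F_t$ or on the graphs $N_{t,t}$. One of these cases applies whenever boundedness of $\mathsf p$ is preserved by attaching any number of leaves.
\item[(b)] \lcm\ is FPT with respect to $(\mathsf p,q,\kappa)$ if $\mathsf p$ is unbounded both on the graphs $F_t$ and on the graphs $T_t$. Otherwise it is W[1]-hard.
\end{enumerate}
\end{corollary}
\begin{proof}
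For (a), use minor testing~\cite{RS13} to find the least $t\ge2$ such that $G$ has neither $F_t$ nor $N_{t,1}$ as a minor. This $t$ is bounded by a computable function of $\mathsf p(G)$. For $q\ge3$ we have $N_{t,1}\subseteq N_{t,q-2}$, so Theorem~\ref{thm:fpt}(a) applies for every $q$. Hardness follows from Theorem~\ref{thm:hard}. The last assertion holds because $N_{t,t}$ arises from $N_{t,1}$ by attaching leaves. Part (b) is proved in the same way.
\end{proof}

All of $F_t$, $T_t$ and $N_{t,1}$ contain a path on $t$ vertices and a $K_{2,t}$ minor. So the tractable cases of the corollary include tree-depth and the largest $t$ for which $K_{2,t}$ is a minor.

\section{Concluding Remark}
On minor-closed classes, subdivided fans and necklaces are the only obstacles to an FPT algorithm for fair matching with respect to the number of colors. For general linear constraints with bounded coefficients, the obstacles are subdivided fans and thick paths. The following questions remain.
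\begin{itemize}
\item Our algorithms allow threshold zero, but the switch gadget needs $\ell\ge1$. What are the obstructions when all thresholds are zero?
\item Corollary~\ref{cor:par}(a) does not cover parameters that are bounded on the graphs $N_{t,1}$ but unbounded on the graphs $F_t$ and $N_{t,t}$. To classify them, one has to determine how the exponent $c$ in Theorem~\ref{thm:main}(i) depends on the class.
\item The bound in Theorem~\ref{thm:exchange} comes from Ramsey's theorem and is very large. Is there a bound that is doubly exponential in a polynomial of $t$ and $q$?
\item Fairness with respect to the margin of victory is not a convex condition on the color counts, so our proof of~\eqref{eq:super} does not apply to it. Which minor-closed classes are tractable for this measure?
\end{itemize}

\end{document}
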